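# Minimax risk of the oracle value curve at every treatment budget

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the difficulty of estimating an optimal capacity-constrained treatment value depends on the capacity. The data are $n$ independent records from an unconfounded study with $d$ covariate cells and outcomes in $[0,1]$. There is a control arm and a fixed number $K$ of treatments with separate capacities, and all propensities are at least $\epsilon$. Put $\Delta=d/[n\epsilon\log(ed)]$. On any set of budgets whose largest treated share is $\beta$, the minimax expected squared supremum error for the optimal gain over control is of order $\min\{\beta^2,\beta\Delta\}$, with constants depending only on $K$. For the value itself the order is $\min\{1,\,1/(n\epsilon)+\beta\Delta+\Delta^2\}$, provided $(K+1)\epsilon$ is bounded away from one. One estimator, which is not given $d$, $\epsilon$ or the budget set, attains these rates at all budgets simultaneously. For one treatment and $d\ge3$, we also find the minimax rate for the value of raising capacity from any level to any higher level. The known rate for one treatment, fixed overlap and budget intervals symmetric about one half is a special case.

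## 1 Introduction

Many programs can treat only a small share of a population. The gain from treating the best share $b$ is at most $b$, so an error bound that does not shrink with $b$ says little about such programs.

The paper extended here, cited as [S], considers one treatment, a binary outcome and fixed overlap. It proves that the minimax expected squared supremum error of the oracle value curve on $[b_0,1-b_0]$ has order $\min\{1,d/[n\log(ed)]\}$. Each such interval contains the budget $1/2$, which determines the rate. Shrinking budgets, alphabets learned from data and multiple treatment arms are left open in [S, Section 5.1].

We find the risk on every set of budgets, for any fixed number $K$ of treatments and with an estimator that needs no knowledge of the alphabet. Let
$$\Delta=\frac{d}{n\epsilon\log(ed)},$$
and let $\beta$ be the largest share of the population that a budget in the set can treat. Under independent sampling, unconfoundedness, bounded outcomes and overlap $\epsilon$, Theorem 1 gives the risk orders
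$$\min\{\beta^2,\ \beta\Delta\}\quad\text{for the gain},\qquad \min\Big\{1,\ \frac1{n\epsilon}+\beta\Delta+\Delta^2\Big\}\quad\text{for the value}.$$
The second formula requires $(K+1)\epsilon$ to be bounded away from one. For one treatment and $d\ge3$, Theorem 3 shows that the value of expanding capacity from $b$ to $b'=b+\eta$ has risk of order
$$\min\Big\{\eta^2,\ \eta\Delta+\frac{\min\{b,1-b'\}}n\Big\}.$$

The upper bound in [S] passes through the supremum error of one shadow-price process, which gives the same bound at every budget. Our argument is different. A randomization turns Poisson counts into exact folded Gaussian observations. Deconvolution then gives an unbiased estimate of the shadow-price process of a slightly perturbed population. Because that population is a probability distribution, a coupling bounds the bias by a multiple of $\sqrt\beta$. Deconvolving only the cells that are small relative to the budget makes the noise shrink in the same way.

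The lower bounds use moment matching on a family whose unnormalized cell masses are affine in one parameter per cell. For the gain, the difficult cells are placed in a subpopulation that fits inside the budget.

Section 2 discusses earlier work, Section 3 sets out the model, Section 4 states the results, and Section 5 discusses their limits. The appendices contain the estimator and all proofs.

## 2 Related work

The closest result is [S, Theorem 1]. The target, the risk criterion and the use of a shadow-price process come from that paper. With one treatment, the dual formula is the variational formula for conditional value at risk [Rockafellar and Uryasev, 2000], which Kallus [2023] applies to treatment effects.

The two ends of the curve are scalar problems with known fixed-overlap rates. At full capacity the rate is $\min\{1,d/[n\log(ed)]\}$ [CausalSmith, 2026, as reported in S]. At zero capacity the target is a mean potential outcome. For $d\lesssim n\log n$, Zeng et al. [2024] prove the lower bound $1/n+(d/(n\log n))^2$, and Tan and Syrgkanis [2026] report a matching upper bound for the average treatment effect. We prove the endpoint bounds in the form that we need, but the contribution of this paper is the dependence on the budget.

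Koch et al. [2026] obtain a minimax rate for the unconstrained optimal value in a Gaussian model with weak signals. Bhattacharya and Dupas [2012], Luedtke and van der Laan [2016] and Sverdrup et al. [2025] develop asymptotic inference for budget-constrained allocation. Our bounds are finite-sample, and they allow ties and arbitrarily rare cells.

Several tools are classical. Approximation and moment matching for nonsmooth functionals are due to Lepski et al. [1999] and Cai and Low [2011]. Their large-alphabet versions, including the separate handling of rare and frequent cells, appear in Jiao et al. [2015, 2018] and Wu and Yang [2016]. The deconvolution kernel is that of Stefanski and Carroll [1990]. The Gaussian randomization is the Poisson-mixture representation of the noncentral chi-square law. The correction for unobserved cells in the baseline estimator follows the idea of Wu and Yang [2019]. The lower-bound family adapts the one-dimensional path used by Zeng et al. [2024].

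## 3 Setup and assumptions

Fix $K\ge1$. Arm $0$ is control and arms $1,\dots,K$ are treatments. We write $x\lesssim y$ if $x\le Cy$ for a constant depending only on $K$, unless another dependence is stated, and $\asymp$ for the two-sided relation. Put $L=\log(ed)$.

A causal law $P$ governs a covariate $X\in[d]$, an arm $A\in\{0,\dots,K\}$ and potential outcomes $Y(a)\in[0,1]$.

**Assumption 1 (Independent records).** The data are $n$ independent copies of $(X,A,Y)$.

**Assumption 2 (Consistency and exchangeability).** $Y=Y(A)$ and $(Y(0),\dots,Y(K))\perp A\mid X$.

Write $p_j=P(X=j)$. On occupied cells, let $e_{aj}=P(A=a\mid X=j)$ and $\mu_{aj}=\mathbb E[Y(a)\mid X=j]$. On null cells set $\mu_{aj}=0$.

**Assumption 3 (Overlap).** For every arm and every occupied cell, $e_{aj}\ge\epsilon$, where $0<\epsilon\le1/(K+1)$.

**Definition 1 (Law class).** $\mathcal M_{d,\epsilon}$ is the class of laws satisfying Assumptions 2 and 3.

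For $K=1$, the binary-outcome laws in this class form the class of [S].

**Definition 2 (Gain and value).** Let $\tau_j=(\mu_{aj}-\mu_{0j})_{a=1}^K$ and $B(P)=\sum_jp_j\mu_{0j}$. For a budget $b\in[0,1]^K$, define
$$G_b(P)=\max\Big\{\sum_{j}\sum_{a=1}^K p_j\pi_{aj}\tau_{aj}:\ \pi_{aj}\ge0,\ \sum_{a=1}^K\pi_{aj}\le1,\ \sum_jp_j\pi_{aj}\le b_a\Big\}$$
and $V_b(P)=B(P)+G_b(P)$. The treated share allowed by $b$ is $\beta_b=\min\{1,\sum_ab_a\}$.

**Definition 3 (Dual functional).** For $z\in[-1,1]^K$ and a price vector $\lambda$, let $h_\lambda(z)=\max\{0,z_1-\lambda_1,\dots,z_K-\lambda_K\}$. For a probability measure $\nu$ on $[-1,1]^K$, let
$$g_b(\nu)=\min_{\lambda\in[0,1]^K}\Big\{b\cdot\lambda+\int h_\lambda\,d\nu\Big\}.$$

**Proposition 1 (Dual representation and local stability).**

(a) $G_b(P)=g_b(\nu_P)$, where $\nu_P=\sum_jp_j\delta_{\tau_j}$.

(b) $0\le g_b(\nu)\le\beta_b$, and every minimizing $\lambda$ satisfies $\nu(h_\lambda>0)\le\beta_b$.

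(c) Suppose $Z\sim\nu$ and $Z'\sim\nu'$ satisfy $\|Z-Z'\|_\infty\le r+R$, with $r\ge0$ constant and $R\ge0$ random. Then
$$|g_b(\nu)-g_b(\nu')|\le\beta_br+\sqrt{\beta_b\,\mathbb ER^2}.$$

**Definition 4 (Risks).** For nonempty $I\subseteq[0,1]^K$,
$$\mathcal R^G(I)=\inf_{\hat G}\sup_{P\in\mathcal M_{d,\epsilon}}\mathbb E_P\sup_{b\in I}\{\hat G_b-G_b(P)\}^2,$$
and $\mathcal R^V(I)$ is defined likewise. The infimum is over possibly randomized estimators with measurable loss.

The loss is convex, so averaging over the randomization never increases risk.

## 4 Minimax risk for the budget-value curve

**Theorem 1 (Budget-local minimax frontier).** Let $n\ge1$, $d\ge2$ and $0<\epsilon\le1/(K+1)$. Let $I\subseteq[0,1]^K$ be nonempty, and put $\beta=\sup_{b\in I}\beta_b$.

(a) *(Gain.)*
$$\mathcal R^G(I)\asymp\min\{\beta^2,\beta\Delta\}.$$

(b) *(Value.)* If $(K+1)\epsilon\le1-\delta$ for some $\delta>0$, then
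$$\mathcal R^V(I)\asymp\min\Big\{1,\ \frac1{n\epsilon}+\beta\Delta+\Delta^2\Big\}.$$
The lower constant may depend on $\delta$. The upper bound holds without this condition.

(c) *(Simultaneous attainment.)* Algorithm 1 uses none of $d$, $\epsilon$ and $I$. It attains both upper bounds and satisfies
$$\sup_{P\in\mathcal M_{d,\epsilon}}\mathbb E_P\sup_{b\ne0}\frac{\{\hat G_b-G_b(P)\}^2}{\min\{\beta_b^2,\beta_b\Delta\}}\lesssim1 .$$

The lower bounds hold already for binary outcomes.

Part (c) is stronger than the upper bound in (a). The supremum covers budgets of every scale at once, and this costs no logarithmic factor.

The estimator takes cell masses from half of the sample and effects from the other half. If the first half contains $D$ distinct cells, a cell is called light at budget $b$ when its estimated mass is below about $\beta_bD^{-1/4}$. Heavy cells use a plug-in effect. Light cells receive a signed correction, which lowers the squared bias bound by a factor of order $\log(eD)$ and raises the variance bound by a small power of $D$. The lightness threshold absorbs that power.

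For the converse, call a functional *$\varrho$-hard* if every estimator has squared error at least $\varrho$ with probability at least $1/3$ under some binary-outcome law in $\mathcal M_{d,\epsilon}$.

**Theorem 2 (Lower bounds at one budget).** There is $c>0$, depending only on $K$, such that the following hold for all $n,d,\epsilon$ as in Theorem 1 and all $b\in[0,1]^K$.

(a) Both $G_b$ and $V_b$ are $c\min\{\beta_b^2,\beta_b\Delta\}$-hard. If $K=1$ and $0<b\le1/2$, the law can be chosen with $B(P)=0$ and all occupied-cell effects in $[1/4,3/4]$, so that capacity binds.

(b) $V_b$ is $c\min\{1,1/(n\epsilon)\}$-hard. If $(K+1)\epsilon\le1-\delta$, it is also $c'\min\{1,\Delta^2\}$-hard, where $c'>0$ depends only on $K$ and $\delta$.

For $K=1$ and $I=[b_0,1-b_0]$, the upper bound in Theorem 1(b) and Theorem 2(a) at $b=1/2$ give the order $\min\{1,\Delta\}$ with universal constants. This recovers the rate of [S, Theorem 1].

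The same construction measures the value of enlarging an existing program.

**Theorem 3 (Value of additional capacity).** Let $K=1$, $n\ge1$, $d\ge3$, $0<\epsilon\le1/2$ and $0\le b<b'\le1$. Put $\eta=b'-b$. With universal constants,
$$\inf_{\hat J}\sup_{P\in\mathcal M_{d,\epsilon}}\mathbb E_P\big[\hat J-\{V_{b'}(P)-V_b(P)\}\big]^2\asymp\min\Big\{\eta^2,\ \eta\Delta+\frac{\min\{b,1-b'\}}n\Big\}.$$

The last term comes from not knowing where the existing program ends in the ranking of effects.

## 5 Discussion and limitations

By Theorem 1(a), the gain can be estimated with worst-case root mean squared error $o(\beta)$ exactly when $\beta/\Delta\to\infty$. A budget-independent bound of order $\Delta$ guarantees this only when $\beta/\sqrt\Delta\to\infty$. Under the condition of Theorem 1(b), and for $\Delta\le1$, allocation dominates the value risk when $\beta\gtrsim\max\{\Delta,L/d\}$. Below that level the baseline dominates.

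Theorem 1(c) and Markov's inequality give the simultaneous band
$$\hat G_b\pm C\alpha^{-1/2}\min\{\beta_b,\sqrt{\beta_b\Delta}\}$$
with coverage at least $1-\alpha$. Its width uses $d$ and $\epsilon$. For fixed $\alpha<1/3$, Theorem 2(a) shows that no valid band of deterministic width is narrower in order at any budget.

### 5.1 Limitations and future work

The constants are not optimized, and their dependence on $K$ is not claimed to be sharp. The rates are worst cases over cell masses. Unlike the family in [S], our least favorable family does not hold the full-capacity value fixed.

Some condition on $\epsilon$ is necessary in Theorem 1(b). At $\epsilon=1/(K+1)$ the propensities are known. Inverse weighting for $B$, together with Theorems 1(a) and 2, then gives the value risk $1/n+\min\{\beta^2,\beta\Delta\}$. The transition as $\delta\downarrow0$ is not determined here.

# Appendices

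## A Proofs and verification scope

The proofs use only standard facts from probability and Fourier analysis. They do not rely on any theorem of [S], and they have not been machine-checked.

### A.1 Estimator and uniform upper bound

Put $q=2(K+1)$. Let $\psi$ be the probability density proportional to $\{\sin(z/8)/z\}^8$. It has a finite fourth moment. Its characteristic function $\hat\psi$ is an even $C^6$ spline that vanishes outside $(-1,1)$. For $\Omega\ge1$, define
$$\kappa(z)=\frac1{2\pi}\int\cos(\omega z)\,\hat\psi(\omega/\Omega)\,e^{\omega^2/4}\,d\omega .$$
Let $\varphi(u_0,u_1)=u_1^2/(u_0^2+u_1^2)$, with $\varphi(0,0)=0$. For $u=(u_{ay})_{0\le a\le K,\,y\in\{0,1\}}\in\mathbb R^q$, define
$$T(u)=\big(\varphi(u_{a0},u_{a1})-\varphi(u_{00},u_{01})\big)_{a=1}^K .$$

**Algorithm 1 (Budget-local deconvolution estimator).** If $n=1$, report zero for all quantities. Otherwise proceed as follows.

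1. From the first $n_1=\lfloor n/2\rfloor$ records, compute the empirical masses $\hat p_j$. Let $\mathcal J=\{j:\hat p_j>0\}$, $D=|\mathcal J|$ and $\Omega^2=1+(\log D)/(8q)$.

2. Draw $M\sim\mathrm{Pois}(n/4)$. If $M>n-n_1$, report zero for all quantities. Otherwise take the next $M$ records and replace each outcome $Y$ by an independent Bernoulli$(Y)$ draw. Let $N_{ayj}$ count those with arm $a$, outcome $y$ and cell $j$.

3. For $j\in\mathcal J$, make the following draws independently. Draw $U_j\in[0,\infty)^q$ with $U_{ayj}^2\sim\mathrm{Gamma}(N_{ayj}+\frac12,1)$. Draw $\xi_j\in\mathbb R^q$ with independent coordinates of density $|\kappa|/\|\kappa\|_1$. Put $w_j=\prod_{a,y}\|\kappa\|_1\operatorname{sign}\kappa(\xi_{ayj})$.

4. At scale $s\in\{1,\frac12,\frac14,\dots\}$, call $j\in\mathcal J$ *light* if $\hat p_j\le sD^{-1/4}$, and *heavy* otherwise. Put
$$\hat F_s(\lambda)=\sum_{j\in\mathcal J}\hat p_jh_\lambda(T(U_j))+\sum_{j\text{ light}}\hat p_jw_j\big\{h_\lambda(T(U_j+\xi_j))-h_\lambda(T(U_j))\big\}$$
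and $\tilde g_{b,s}=\min_{\lambda\in[0,1]^K}\{b\cdot\lambda+\hat F_s(\lambda)\}$. For $b\ne0$, choose $s$ with $s/2<\beta_b\le s$, and let $\hat G_b$ be the projection of $\tilde g_{b,s}$ onto $[0,\beta_b]$. Set $\hat G_0=0$.

5. Put $N_j=N_{00j}+N_{01j}$, $\bar Y_j=N_{01j}/\max\{1,N_j\}$ and $\gamma(i)=2(-4\Omega^2)^i\,i!/(2i+2)!$. Let $\hat B$ be the projection of $\sum_j\hat p_j\{1-\gamma(N_j)\}\bar Y_j$ onto $[0,1]$. Let $\hat V_b$ be the projection of $\hat B+\hat G_b$ onto $[0,1]$.

For $K=1$, $\hat F_s$ is a signed sum of at most $2D$ hinges, so the minimum is found by sorting.

**Theorem 4 (Weighted uniform upper bound).** For $n\ge1$, $d\ge2$ and every $P\in\mathcal M_{d,\epsilon}$,
$$\mathbb E\sup_{b\ne0}\frac{(\hat G_b-G_b)^2}{\beta_b}\lesssim\Delta,\qquad \mathbb E(\hat B-B)^2\lesssim\frac1{n\epsilon}+\Delta^2 .$$

### A.2 Process estimates

Let $n\ge2$, so that $n_1\ge n/3$. We repeatedly use
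$$1/n\le1/(n\epsilon)\le\Delta,\qquad L^2\lesssim d^{1/8}.\tag{1}$$

This section works in the *ideal experiment*, in which the sample is extended to an infinite sequence and Step 2 never aborts. The counts $N_{ayj}$ are then independent Poisson variables, independent of the first $n_1$ records. Write their means as $\theta_{ayj}^2$ with $\theta_{ayj}\ge0$, so that
$$\theta_{a1j}^2=\tfrac n4p_je_{aj}\mu_{aj},\qquad\theta_{a0j}^2=\tfrac n4p_je_{aj}(1-\mu_{aj}).$$
Only occupied cells matter. For these, put $m_j=n\epsilon p_j/4$ and $v_j=\min\{1,1/m_j\}$. Then $T(\theta_j)=\tau_j$, and $\theta_{a0j}^2+\theta_{a1j}^2\ge m_j$ for every arm. Let $\mathbb E_1$ denote expectation given the first $n_1$ records. Let $\zeta\in\mathbb R^q$ have independent coordinates of density $\psi$.

**Lemma 1 (Exact Gaussian observations and deconvolution).** For $j\in\mathcal J$:

(a) $U_j$ has the law of $(|\theta_{ayj}+Z_{ay}|)_{a,y}$, with independent $Z_{ay}\sim N(0,\frac12)$. In particular, $\mathbb E_1\|U_j-\theta_j\|_2^4\lesssim1$.

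(b) $\mathbb E_1w_j=1$ and $\mathbb E_1[w_j^2(1+\|\xi_j\|_2^2)]\lesssim D^{1/8}$.

(c) If $f$ is bounded, measurable and even in each coordinate, then $\mathbb E_1[w_jf(U_j+\xi_j)]=\mathbb E_\zeta f(\theta_j+\zeta/\Omega)$.

*Proof.* If $N\sim\mathrm{Pois}(\theta^2)$ and $U^2\mid N\sim\mathrm{Gamma}(N+\frac12,1)$, then
$$\mathbb Ee^{-tU^2}=(1+t)^{-1/2}\exp\{-\theta^2t/(1+t)\}.$$
This is also the Laplace transform of $(\theta+Z)^2$. Since $\big||\theta+Z|-\theta\big|\le|Z|$, part (a) follows.

The function $\hat\psi(\omega/\Omega)e^{\omega^2/4}$ is supported on $[-\Omega,\Omega]$. It and its fourth derivative are $O(\Omega^4e^{\Omega^2/4})$. Four integrations by parts give
$$|\kappa(z)|\lesssim\Omega^5e^{\Omega^2/4}/(1+z^4).$$
Hence $\int(1+z^2)|\kappa|\lesssim e^{\Omega^2/2}$. By inversion, $\kappa$ has Fourier transform $\hat\psi(\omega/\Omega)e^{\omega^2/4}$, so $\int\kappa=1$. Therefore $\mathbb E_1w_j=1$, and
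$$\mathbb E_1[w_j^2(1+\|\xi_j\|_2^2)]=\|\kappa\|_1^{2q}+q\|\kappa\|_1^{2q-1}\!\int z^2|\kappa|\lesssim e^{q\Omega^2}=e^qD^{1/8}.$$

For (c), put $f_\kappa(u)=\int f(u+z)\prod_i\kappa(z_i)\,dz$. The left side equals $\mathbb E_1f_\kappa(U_j)$. Since $\kappa$ is even, $f_\kappa$ is even in each coordinate, so (a) lets us replace $U_j$ by $\theta_j+Z$. The convolution of $\kappa$ with the $N(0,\frac12)$ density has transform $\hat\psi(\omega/\Omega)$. It is therefore the density of a coordinate of $\zeta/\Omega$. ∎

**Lemma 2 (Effects on the square-root scale).** For all $u\in\mathbb R^q$,
$$\|T(u)-\tau_j\|_\infty^2\le4\min\{1,\|u-\theta_j\|_2^2/m_j\}\le4v_j(1+\|u-\theta_j\|_2^2).$$

*Proof.* If nonzero $x,x'\in\mathbb R^2$ have polar angles $\alpha,\alpha'$, then
$$|\varphi(x)-\varphi(x')|=|\sin(\alpha-\alpha')\sin(\alpha+\alpha')|\le\|x-x'\|_2/\|x\|_2 .$$
Indeed, $\|x\|_2|\sin(\alpha-\alpha')|$ is the distance from $x$ to the line spanned by $x'$. The outer inequality also holds for $x'=0$. Apply it to each arm with $x=(\theta_{a0j},\theta_{a1j})$, and use $0\le\varphi\le1$. ∎

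**Lemma 3 (Maximal bound over prices).** Consider at most $d$ independent triples $(c_j,z_j,z_j')$, with $c_j$ real and bounded and $z_j,z_j'\in[-1,1]^K$. Put $X_j(\lambda)=c_j\{h_\lambda(z_j)-h_\lambda(z_j')\}$. Then
$$\mathbb E\sup_{\lambda\in[0,1]^K}\Big|\sum_j\{X_j(\lambda)-\mathbb EX_j(\lambda)\}\Big|^2\lesssim L\sum_j\mathbb E\big[c_j^2\|z_j-z_j'\|_\infty^2\big].$$

*Proof.* By symmetrization, it suffices to bound the sum of the $X_j$ with independent random signs, conditionally on the triples. For each of the at most $2d$ points $z$, take the hyperplanes $\lambda_a=z_a$ and $\lambda_a-\lambda_{a'}=z_a-z_{a'}$. They cut the cube into polytopes on which every $X_j$ is affine. These polytopes have at most $(Cd)^K$ vertices in total, and the vertices do not depend on the signs.

The supremum is attained at a vertex. At each vertex the signed sum is sub-Gaussian with variance proxy $\sum_jc_j^2\|z_j-z_j'\|_\infty^2$. A union bound and integration of the tail finish the proof. ∎

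Define
$$\rho_j=\hat p_jv_j,\qquad\rho^2=\sum_j\rho_j^2,\qquad S=\sum_j\hat p_j\min\{1,1/(m_j\Omega^2)\}.$$

**Lemma 4 (Bounds from the first half).** $\mathbb E\rho^2\lesssim d/(n\epsilon)^2$ and $\mathbb ES^2\lesssim\Delta^2$.

*Proof.* We have $\mathbb E\hat p_j^2\le p_j^2+3p_j/n$, $p_jv_j\le4/(n\epsilon)$ and $v_j\le1$. Thus $\mathbb E\rho_j^2\lesssim(n\epsilon)^{-2}$.

On $\{D\le\sqrt d\}$, Cauchy–Schwarz gives $S\le\sum_{j\in\mathcal J}\rho_j\le d^{1/4}\rho$. This event contributes $O(d^{3/2}/(n\epsilon)^2)=O(\Delta^2)$ to $\mathbb ES^2$.

On $\{D>\sqrt d\}$ we have $\Omega^2\ge L/(16q)$, so $S\le16q\sum_j\hat p_j\min\{1,1/(m_jL)\}$. The last sum is an average of $n_1$ independent $[0,1]$-valued variables with mean at most $4\Delta$. Its second moment is at most $16\Delta^2+4\Delta/n_1$, which is $O(\Delta^2)$ by (1). ∎

Let $\hat\nu=\sum_j\hat p_j\delta_{\tau_j}$.

**Lemma 5 (Local effect of estimating the masses).** There is a random variable $H$ with $\mathbb EH^2\lesssim L/n$ such that $|g_b(\hat\nu)-g_b(\nu_P)|\le3\sqrt{\beta_b}\,H$ for all $b$.

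*Proof.* For $t\ge0$, the set $\{j:h_\lambda(\tau_j)>t\}$ consists of the cells with $\tau_{aj}>\lambda_a+t$ for some $a$. There are at most $(d+1)^K$ such sets $C$. Let $H$ be the maximum of $|\sqrt{\hat p(C)}-\sqrt{p(C)}|$ over them. The binomial Chernoff bound and the inequality $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\ge(\sqrt x-\sqrt y)^2$ give
$$\Pr(H>t)\le2(d+1)^Ke^{-n_1t^2}.$$
Hence $\mathbb EH^2\lesssim L/n$.

Let $(\nu,\nu')$ be either ordering of $(\hat\nu,\nu_P)$, and let $\lambda$ be a minimizer for $\nu$. By Proposition 1(b),
$$g_b(\nu')-g_b(\nu)\le\int_0^1(\nu'-\nu)(h_\lambda>t)\,dt\le2\sqrt{\beta_b}\,H+H^2 .$$
This proves the claim when $H\le\sqrt{\beta_b}$. Otherwise the difference is at most $\beta_b\le\sqrt{\beta_b}H$. ∎

For each scale $s$, define the random probability measure
$$\nu_s=\sum_{j\text{ heavy}}\hat p_j\delta_{T(U_j)}+\sum_{j\text{ light}}\hat p_j\operatorname{Law}_\zeta\big(T(\theta_j+\zeta/\Omega)\big).$$
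Put
$$\mathcal E_s=\sup_{\lambda\in[0,1]^K}\Big|\hat F_s(\lambda)-\int h_\lambda\,d\nu_s\Big|,\qquad r_s=\max_{j\text{ heavy}}\|T(U_j)-\tau_j\|_\infty,$$
where an empty maximum is zero.

**Lemma 6 (Process bounds at all scales).** For every realization and every $s$, the measures $\hat\nu$ and $\nu_s$ have a coupling with $\|Z-Z'\|_\infty\le r_s+R$, where $R$ has second moment $O(S)$ under the coupling. Moreover,
$$\Xi^2:=S+\sup_ssr_s^2+\sum_s\frac{\mathcal E_s^2}s\quad\text{satisfies}\quad\mathbb E\,\Xi^2\lesssim\Delta .$$

*Proof.* 1. *Coupling.* Draw one cell $j$ from $\hat p$ and use it for both measures. By Lemma 2 we may take $R=2\min\{1,\|\zeta\|_2/(\Omega\sqrt{m_j})\}$, whose second moment is $O(S)$. Lemma 4 gives $\mathbb ES\lesssim\Delta$.

2. *Heavy cells.* A heavy cell has $s<d^{1/4}\hat p_j$. By Lemma 2, for every $s$,
$$sr_s^2\le4d^{1/4}\Big\{\sum_{j\in\mathcal J}\rho_j^2(1+\|U_j-\theta_j\|_2^2)^2\Big\}^{1/2}.$$
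The right side does not depend on $s$. By Lemmas 1(a) and 4, its expectation is $O(d^{3/4}/(n\epsilon))=O(\Delta)$.

3. *Light cells.* A light cell contributes $\hat p_jA_j(\lambda)$ to $\hat F_s(\lambda)$, where
$$A_j(\lambda)=h_\lambda(\tau_j)+(1-w_j)\{h_\lambda(T(U_j))-h_\lambda(\tau_j)\}+w_j\{h_\lambda(T(U_j+\xi_j))-h_\lambda(\tau_j)\}.$$
Given the first $n_1$ records, $(w_j,\xi_j)$ is independent of $U_j$. The function $h_\lambda\circ T$ is even in each coordinate. Lemma 1 therefore gives $\mathbb E_1A_j(\lambda)=\mathbb E_\zeta h_\lambda(T(\theta_j+\zeta/\Omega))$, so that
$$\mathcal E_s=\sup_\lambda\Big|\sum_{j\text{ light}}\hat p_j\{A_j(\lambda)-\mathbb E_1A_j(\lambda)\}\Big|.$$
Apply Lemma 3 to each of the two random terms in $A_j$. Lemmas 1 and 2 yield
$$\mathbb E_1\mathcal E_s^2\lesssim LD^{1/8}\sum_{j\text{ light}}\hat p_j^2v_j .$$
The sum of $1/s$ over the scales at which $j$ is light is at most $2/(\hat p_jD^{1/4})$. Hence
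$$\sum_s\frac{\mathbb E_1\mathcal E_s^2}s\lesssim LD^{-1/8}\sum_{j\in\mathcal J}\rho_j\le LD^{3/8}\rho .$$
By $D\le d$, Lemma 4 and (1), the expectation is $O(Ld^{7/8}/(n\epsilon))=O(\Delta)$. ∎

### A.3 Priors and the testing reduction

**Lemma 7 (Two laws with the same low frequencies).** There are real random variables $\zeta^0,\zeta^1$ with finite fourth moments, and a number $r_0>0$, with these properties. The two characteristic functions agree on $[-1,1]$. The two values of $\mathbb E(\zeta^\iota)_+$ differ, and so do the two values of $\mathbb E[(\zeta^\iota)^2/(r_0+(\zeta^\iota)^2)]$.

*Proof.* The functions $\psi(z)(1\pm\cos2z)$ are distinct probability densities. Their characteristic functions are $\hat\psi(\omega)\pm\{\hat\psi(\omega-2)+\hat\psi(\omega+2)\}/2$, which agree on $[-1,1]$.

The map $t\mapsto\mathbb E(\zeta-t)_+$ determines a law. After a common translation, the expected positive parts therefore differ. The means agree, so the expected absolute values differ, and hence the laws of the squares differ. Their Stieltjes transforms then differ at some $r_0>0$. ∎

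For an integer $k\ge1$, put $k^\flat=k/\log(ek)$ and
$$\ell=\lceil10\log(ek)\rceil,\qquad\sigma^2=\frac1{200(K+1)\ell},\qquad W^\iota=2\ell\sigma\sin\frac{\zeta^\iota}{2\ell}.$$
Then $k\sigma^2\asymp k^\flat$. By Lemma 7, $W^0$ and $W^1$ have equal moments through order $2\ell$. Also
$$|W^\iota|\le\sigma|\zeta^\iota|,\qquad|W^\iota-\sigma\zeta^\iota|\le\sigma(\zeta^\iota)^2/(4\ell).\tag{2}$$

**Definition 5 (Affine causal family).** Fix $k\le d-1$, $m>0$ and a distinguished arm. Given $x\in[0,\infty)^k$, assign unnormalized masses as follows.

- In cell $j\le k$, the distinguished arm has mass $m+x_j$. Of this, $(m+3x_j)/4$ has outcome one and the rest has outcome zero.
- In cell $j\le k$, every other arm has mass $(m/\epsilon-m)/K+x_j$ and a Bernoulli outcome whose mean does not depend on $x$.
- Cell $k+1$ has mass $100n$, equal propensities, and Bernoulli outcomes whose means do not depend on $x$.

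Normalize the masses. Complete the result to a causal law $P_x$ with potential outcomes independent of $A$ given $X$.

In cell $j\le k$, the total mass and the mean of the distinguished arm are
$$\Lambda(x_j)=\frac m\epsilon+(K+1)x_j,\qquad\mu(x_j)=\frac12+\frac{x_j-m}{4(m+x_j)}\in\Big[\frac14,\frac34\Big].$$
Each propensity in such a cell is a weighted average of $1/(K+1)$ and either $\epsilon$ or $(1-\epsilon)/K$. All three numbers are at least $\epsilon$, so $P_x\in\mathcal M_{d,\epsilon}$.

**Lemma 8 (Testing reduction).** Fix $x_0\ge0$. Under prior $\iota\in\{0,1\}$, let $x_1,\dots,x_k$ be independent copies of $(\sqrt{x_0}+W^\iota)^2$. Suppose a functional $\Phi$ and numbers $\Phi_0\ne\Phi_1$ satisfy
$$|\Phi(P_x)-\Phi_\iota|\le|\Phi_1-\Phi_0|/4$$
with probability at least $0.9$ under prior $\iota$. Then every estimator of $\Phi$ errs by at least $|\Phi_1-\Phi_0|/4$ with probability at least $1/3$ under some $P_x$.

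*Proof.* Observe independent Poisson counts whose means are the unnormalized masses. Within cell $j\le k$, these means are affine in $x_j$ with nonnegative coefficients, and the slopes sum to $K+1$. The counts can thus be generated from one $\mathrm{Pois}(y)$ count, where $y=(K+1)x_j$, by splitting it and adding independent counts. This operation does not depend on $x_j$.

Let $\bar W=2\ell\sigma$ and $y_0=(K+1)(x_0+\bar W^2)$. Since $|W^\iota|\le\bar W$,
$$\frac{(y-y_0)^2}{y_0}\le(K+1)\bar W^2\,\frac{(2\sqrt{x_0}+\bar W)^2}{x_0+\bar W^2}\le5(K+1)\bar W^2=\frac\ell{10}.$$
The likelihood ratios of $\mathrm{Pois}(y)$ and $\mathrm{Pois}(y')$ with respect to $\mathrm{Pois}(y_0)$ have inner product $\exp\{(y-y_0)(y'-y_0)/y_0\}$. The two priors give $y$ equal moments through order $\ell$. Writing $M_i^\iota$ for the $i$th moment of $y-y_0$ under prior $\iota$, the two Poisson mixtures satisfy
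$$4\,\mathrm{TV}^2\le\sum_{i>\ell}\frac{(M_i^1-M_i^0)^2}{y_0^i\,i!}\le4\sum_{i>\ell}\frac{(\ell/10)^i}{i!}\le4\sum_{i>\ell}(e/10)^i\le4e^{-\ell}.$$
Over all cells, the total variation is at most $ke^{-\ell/2}<0.01$.

By Chebyshev's inequality for cell $k+1$, the total count is below $n$ with probability at most $0.02$. Otherwise, order the records at random and keep the first $n$. They are independent draws from $P_x$.

Suppose an estimator violates the conclusion. Apply it to these records and choose the nearer of $\Phi_0,\Phi_1$. Under each prior this test errs with probability at most $0.1+0.02+1/3<0.46$. But the two error probabilities must sum to at least $0.99$, a contradiction. ∎

## B Proofs of the main results

**Proof of Proposition 1.** Linear programming duality gives (a) with the minimum taken over $[0,\infty)^K$. Replacing $\lambda_a$ by $\min\{\lambda_a,1\}$ leaves $h_\lambda$ unchanged on $[-1,1]^K$ and does not increase $b\cdot\lambda$. So the two ranges of $\lambda$ give the same minimum, for every $\nu$.

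For (b), the objective is nonnegative, and the choices $\lambda=0$ and $\lambda=\mathbf1$ give the upper bound. If $\lambda$ is a minimizer and $t>0$, comparison with $\lambda+t\mathbf1$ gives $t\sum_ab_a\ge\int\min\{h_\lambda,t\}\,d\nu$. Divide by $t$ and let $t\downarrow0$.

For (c), first suppose $\sum_ab_a\ge1$. Since $h_\lambda$ is $1$-Lipschitz for $\|\cdot\|_\infty$, the difference is at most $r+\mathbb ER$, which suffices. Otherwise let $\lambda$ be a minimizer for $\nu$. For $t>0$,
$$h_{\lambda+(r+t)\mathbf1}(Z')\le h_\lambda(Z)+(R-t)_+\le h_\lambda(Z)+R^2/(4t).$$
Hence $g_b(\nu')\le g_b(\nu)+\beta_b(r+t)+\mathbb ER^2/(4t)$. Take the infimum over $t$, and then exchange $\nu$ and $\nu'$. ∎

**Proof of Theorem 1.** Both $\hat G_b$ and $G_b$ lie in $[0,\beta_b]$. Together with Theorem 4, this gives the display in (c), and so the upper bound in (a). The upper bound in (b) follows from
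$$(\hat V_b-V_b)^2\le\min\{1,\ 2(\hat B-B)^2+2(\hat G_b-G_b)^2\}.$$

For the lower bounds, choose $b\in I$ with $\beta_b\ge\beta/2$ and apply Theorem 2. This proves (a). For (b), take the largest of the three bounds in Theorem 2 and use $\beta\Delta\le\min\{\beta^2,\beta\Delta\}+\Delta^2$. ∎

**Proof of Theorem 2.** For (a) we may assume $b\ne0$. Let $a_*$ be a treatment with the largest capacity $b_*$, so that $\beta_b/K\le b_*\le\beta_b$. Give all other treatments mean zero. Give control the constant mean $\mu_0$, where $\mu_0=0$ if $b_*\le1/2$ and $\mu_0=1/2$ otherwise. Then $V_b=\mu_0+G_b$, so it suffices to consider $G_b$.

1. *The gain in the affine family.* In Definition 5, distinguish $a_*$ and give it mean $1/2$ in cell $k+1$. Take $m=x_0=n\epsilon b_*/k$. Then $nb_*\le k\Lambda(m)\le2nb_*$.

If $\sum_j\Lambda(x_j)\le2k\Lambda(m)$, the first $k$ cells have total probability at most $b_*/25$. An optimal policy then gives $a_*$ to all cells with $x_j>m$. When $\mu_0=0$, it fills the remaining capacity from cell $k+1$. In both cases,
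$$G_b(P_x)=\Big(\frac12-\mu_0\Big)b_*+\frac{\sum_jf(x_j)}{100n+\sum_j\Lambda(x_j)},\qquad f(x)=\frac{\Lambda(x)(x-m)_+}{4(m+x)}.\tag{3}$$

2. *Separation.* Put $t=\sigma/\sqrt m$, $z=W^\iota/\sqrt m$ and $\alpha=(K+1)m/\Lambda(m)\in(0,1)$. For $x=m(1+z)^2$,
$$\frac{\Lambda(x)}{\Lambda(m)}=1+\alpha(2z+z^2),\qquad\frac{f(x)}{\Lambda(m)}=\frac{\{1+\alpha(2z+z^2)\}(2z+z^2)_+}{4(2+2z+z^2)}.$$
The last expression differs from $z_+/4$ by at most $Cz^2$, for a numerical constant $C$. For $|z|\le1$ this follows from $(2z+z^2)_+=(2+z)z_+$. For $|z|>1$ both quantities are $O(z^2)$. By (2),
$$\Big|\frac{f(x)}{t\Lambda(m)}-\frac{(\zeta^\iota)_+}4\Big|\lesssim\Big(t+\frac1\ell\Big)(\zeta^\iota)^2,\qquad\Big|\frac{\Lambda(x)}{\Lambda(m)}-1\Big|\le2t|\zeta^\iota|+t^2(\zeta^\iota)^2 .$$

Let $\bar f$ and $\bar\Lambda$ be the averages over $j\le k$ of $f(x_j)/(t\Lambda(m))$ and $\Lambda(x_j)/\Lambda(m)$. Let $t\to0$ and $k\to\infty$. By the law of large numbers and Markov's inequality, $\bar f\to\mathbb E(\zeta^\iota)_+/4$ and $\bar\Lambda\to1$ in probability, uniformly in the other parameters.

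Put $\omega=k\Lambda(m)/(100n+k\Lambda(m))\asymp b_*$. The fraction in (3) equals $t\omega\bar f/(1-\omega+\omega\bar\Lambda)$. The two limits of $\bar f$ differ by Lemma 7. So there are constants $t_0>0$ and $k_0$ such that Lemma 8 applies whenever $t\le t_0$ and $k\ge k_0$, with
$$|\Phi_1-\Phi_0|^2\asymp t^2b_*^2\asymp b_*k^\flat/(n\epsilon).$$
Since $t^2\asymp k^\flat/(n\epsilon b_*)$, the condition $t\le t_0$ holds if $k^\flat\le c_0n\epsilon b_*$ for a small constant $c_0$.

3. *Choice of $k$.* Put $N_*=\min\{d^\flat,c_0n\epsilon b_*\}$. The required order is $b_*N_*/(n\epsilon)$. The sequence $k^\flat$ is strictly increasing, and $(k+1)^\flat\le2k^\flat$. If $N_*\ge(k_0+1)^\flat$, take the largest $k\le d-1$ with $k^\flat\le c_0n\epsilon b_*$. Then $k\ge k_0$ and $k^\flat\ge N_*/2$, so Step 2 gives the claim.

Otherwise $N_*$ is bounded, and the required order is $O(\min\{b_*^2,b_*/(n\epsilon)\})$. Use two cells of masses $b_*$ and $1-b_*$. Give $a_*$ propensity $\epsilon$ and every other arm propensity $(1-\epsilon)/K$. Let $a_*$ have mean $1/2$ in the second cell, and mean $1/2$ or $1/2+t$ in the first, where $t=\frac1{10}\min\{1,(n\epsilon b_*)^{-1/2}\}$.

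The two gains differ by $b_*t$. The Kullback–Leibler divergence between the samples is at most $4n\epsilon b_*t^2\le0.04$, so their total variation is below $0.15$. Any estimator therefore errs by at least $b_*t/2$ with probability at least $1/3$ under one of the laws.

When $\mu_0=0$, both constructions have $B=0$ and effects of $a_*$ in $[1/4,3/4]$. This proves (a).

4. *The baseline.* For (b), give every treatment mean zero, so that $V_b=B$. Apply the two-point argument with one cell, control propensity $\epsilon$ and a perturbed control mean. This gives the order $\min\{1,1/(n\epsilon)\}$.

Now suppose $\delta':=1-(K+1)\epsilon\ge\delta$. In Definition 5, distinguish control and give it mean zero in cell $k+1$. Take $x_0=0$ and $m=r_0\sigma^2$. With $y=x/m$,
$$\frac\epsilon m\Lambda(x)=1+(1-\delta')y,\qquad\frac\epsilon m\Lambda(x)\mu(x)=\frac14+\frac{3(1-\delta')y}4+\frac{\delta'y}{2(1+y)}.$$
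Let $\bar\Lambda$ and $\bar f$ now denote the averages of these two expressions over the $k$ cells, and put $\omega=km/(n\epsilon)\asymp k^\flat/(n\epsilon)$. Then
$$B(P_x)=\omega\bar f/(100+\omega\bar\Lambda).$$

By (2), $y\le(\zeta^\iota)^2/r_0$, so both averages have bounded means and variances $O(1/k)$. The mean of $y$ is the same under the two priors, and hence so is the mean of $\bar\Lambda$. Also $y\to(\zeta^\iota)^2/r_0$ as $k\to\infty$. By dominated convergence and Lemma 7, the two means of $\bar f$ differ by at least a constant times $\delta$ for large $k$.

Take $\Phi_\iota=\omega\,\mathbb E\bar f/(100+\omega\,\mathbb E\bar\Lambda)$, computed under prior $\iota$. If $\omega\le1$, then $|\Phi_1-\Phi_0|\gtrsim\delta\omega$. By Chebyshev's inequality, Lemma 8 applies once $k\ge k_1(\delta)$.

Choose $k$ as in Step 3, with $N_*=\min\{d^\flat,c_1n\epsilon\}$ and $c_1$ small enough that $\omega\le1$. If $N_*\ge(k_1+1)^\flat$, the separation is at least a constant times $\delta\min\{1,\Delta\}$. Otherwise $\min\{1,\Delta^2\}\le C_{K,\delta}\min\{1,1/(n\epsilon)\}$, and the two-point bound suffices. ∎

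**Proof of Theorem 3.** For $K=1$, let $\bar F_\nu(t)=\nu((t,1])$. Let $Q_\nu$ be the nonincreasing quantile function of $z_+$ under $\nu$. Minimizing $b\lambda+\int_\lambda^1\bar F_\nu$ over $\lambda$ gives
$$g_b(\nu)=\int_0^1\min\{b,\bar F_\nu(t)\}\,dt=\int_0^bQ_\nu(u)\,du.\tag{4}$$
Write $J(\nu)=g_{b'}(\nu)-g_b(\nu)\in[0,\eta]$. The target is $J(\nu_P)$.

1. *Upper bound.* Choose the scale $s$ with $s/2<\eta\le s$. Let $\hat J$ be the projection of $\tilde g_{b',s}-\tilde g_{b,s}$ onto $[0,\eta]$, and let $\hat J=0$ if the algorithm aborts. The loss is at most $\eta^2$, which settles $n=1$. Step 2 of the algorithm aborts with probability at most $4/n$ by Chebyshev's inequality. That event contributes $O(\eta\Delta)$, so we may work in the ideal experiment.

In the coupling of Lemma 6, choose $Z''$ between $Z$ and $Z'$ with $|Z-Z''|\le r_s$ and $|Z''-Z'|\le R$. The quantile coupling minimizes both $L^\infty$ and $L^2$ distance. So (4) and Cauchy–Schwarz give
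$$|J(\nu_s)-J(\hat\nu)|\le\eta r_s+C\sqrt{\eta S}.$$
Replacing $\int h_\lambda\,d\nu_s$ by $\hat F_s(\lambda)$ changes each of the two minima by at most $\mathcal E_s$. Therefore
$$|\hat J-J(\nu_P)|\le C\sqrt\eta\,\Xi+|J(\hat\nu)-J(\nu_P)|.$$

Let $\Pi$ be the projection onto $[b,b']$. By (4), $J(\nu)=\int_0^1\Pi(\bar F_\nu(t))\,dt-b$. For $y,y'\in[0,1]$,
$$|\Pi(y)-\Pi(y')|\le2\sqrt{b'}\,\big|\sqrt y-\sqrt{y'}\big|,\qquad|\Pi(y)-\Pi(y')|\le2\sqrt{1-b}\,\big|\sqrt{1-y}-\sqrt{1-y'}\big|.$$
A proportion $\hat y$ from $n_1$ trials with mean $y>0$ satisfies $\mathbb E(\sqrt{\hat y}-\sqrt y)^2\le\operatorname{Var}(\hat y)/y\le1/n_1$. The case $y=0$ is trivial. Hence
$$\mathbb E\{J(\hat\nu)-J(\nu_P)\}^2\le\frac{4\min\{b',1-b\}}{n_1}=\frac{4(\eta+\min\{b,1-b'\})}{n_1}.$$
Lemma 6 and (1) complete the upper bound.

2. *The term $\eta\Delta$.* Given $P\in\mathcal M_{d-1,\epsilon}$, form $P'$ as follows. Put mass $b$ on a new cell with effect one and propensity $1/2$, and distribute the remaining mass according to $P$. By (4),
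$$J(\nu_{P'})=(1-b)\,G_{\eta/(1-b)}(P).$$
By Markov's inequality, $n$ records from $P'$ can be simulated from $n'=\lceil10n(1-b)\rceil$ records from $P$, except with probability at most $1/10$. Apply Theorem 2(a) with $n'$ and $d-1$. For every $\hat J$ there is then a law under which, with probability at least $1/3-1/10$, the squared error is at least a constant times
$$\min\big\{\eta^2,\ \eta(1-b)(d-1)^\flat/(n'\epsilon)\big\}.$$
If $n'\ge2$, then $n'\le20n(1-b)$, and this is at least a constant times $\min\{\eta^2,\eta\Delta\}$. If $n'=1$, it equals $\eta^2$, because $\eta\le1-b$.

3. *The remaining term.* Use two cells with deterministic potential outcomes, effects one and zero, and propensity $1/2$. Give the first cell mass $y=(b+b')/2$ or $y+t$, where
$$t=\min\big\{\eta/2,\ \tfrac15\sqrt{y(1-y)/n}\big\}.$$
The targets differ by $t$, and the divergence between the samples is at most $nt^2/\{y(1-y)\}\le0.04$. Since $y(1-y)\ge\frac12\min\{b,1-b'\}$, the risk is at least a constant times $\min\{\eta^2,\min\{b,1-b'\}/n\}$. The larger of this bound and that of Step 2 has the stated order. ∎

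**Proof of Theorem 4.** Both losses are at most one, so the case $n=1$ follows from (1). For $n\ge2$, Step 2 aborts with probability at most $\Pr(M>n/2)\le4/n$. By (1), it suffices to work in the ideal experiment.

1. *Gain.* Fix $b\ne0$ and its scale $s$. Projection onto $[0,\beta_b]$ does not increase the error. Compare $\tilde g_{b,s}$ successively with $g_b(\nu_s)$, $g_b(\hat\nu)$ and $g_b(\nu_P)$. Proposition 1(c) and Lemmas 5 and 6 give
$$|\hat G_b-G_b|\le\mathcal E_s+\beta_br_s+C\sqrt{\beta_bS}+3\sqrt{\beta_b}\,H\lesssim\sqrt{\beta_b}\,(\Xi+H).$$
Neither $\Xi$ nor $H$ depends on $b$, and $\mathbb E(\Xi^2+H^2)\lesssim\Delta+L/n\lesssim\Delta$.

2. *Baseline bias.* Let $x=\mathbb EN_j\ge m_j$. Since $\gamma(0)=1$, the power series of the cosine gives
$$\mathbb E_1[\{1-\gamma(N_j)\}\bar Y_j]=\mu_{0j}\{1-\mathbb E_1\gamma(N_j)\},\qquad\mathbb E_1\gamma(N_j)=e^{-x}\frac{\sin^2(\Omega\sqrt x)}{\Omega^2x}.$$
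The conditional mean of the unprojected estimator thus differs from $\sum_j\hat p_j\mu_{0j}$ by at most $S$. That sum has mean squared error at most $1/n_1$ for $B$, and $\mathbb ES^2\lesssim\Delta^2$ by Lemma 4.

3. *Baseline variance.* The inequality $(2i+1)!\ge4^i(i!)^2$ gives $|\gamma(i)|\le\Omega^{2i}/i!\le2^{-i}e^{2\Omega^2}$. Since $q\ge4$,
$$\mathbb E_1\gamma(N_j)^2\le e^{4\Omega^2}e^{-3x/4}\lesssim d^{1/8}v_j^2 .$$
Also $\mathbb E_1(\bar Y_j-\mu_{0j})^2\le\mathbb E[2/(N_j+1)]\le2v_j$. The cells are conditionally independent, so the conditional variance is
$$O\Big(\sum_j\hat p_j^2v_j+d^{1/8}\rho^2\Big).$$
By Lemma 4 and the moment bounds in its proof, the expectation of this quantity is $O(1/(n\epsilon)+d^{9/8}/(n\epsilon)^2)$. By (1), this is $O(1/(n\epsilon)+\Delta^2)$. ∎

## References

[S] The source manuscript, on the minimax risk of the capacity-indexed oracle-value curve over a known discrete alphabet. Its title and authors were not shown in the copy used.

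Bhattacharya, D. and Dupas, P. (2012). Inferring welfare maximizing treatment assignment under budget constraints. *Journal of Econometrics* 167.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

CausalSmith (2026). Minimax rate for the unrestricted scalar oracle value, as cited in [S].

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Kallus, N. (2023). Treatment effect risk: bounds and inference. *Management Science* 69.

Koch, B., Chou, W., Bibaut, A. and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

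Luedtke, A. R. and van der Laan, M. J. (2016). Optimal individualized treatments in resource-limited settings. *International Journal of Biostatistics* 12.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Sverdrup, E., Wu, H., Athey, S. and Wager, S. (2025). Qini curves for multi-armed treatment rules. *Journal of Computational and Graphical Statistics*.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

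Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
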